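\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Lm}{\Lambda_{\max}}
\newcommand{\Ll}{\Lambda_{\mathrm{Lip}}}
\DeclareMathOperator{\fat}{fat}

\title{The Cost of $k$-fold Maxima\\ and the VC-dimension of Vertical Prisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taking $k$-fold unions multiplies the sample complexity of a set system by $O(k\log k)$, and half-spaces attain this bound. We show that the corresponding statement for real-valued classes is false, and we find what replaces it. In the worst case, $k$-fold maxima multiply the Rademacher complexity on $n$ points by $\sqrt{k\log k\log n}$, and $\ell_\infty$-Lipschitz aggregation multiplies it by $\sqrt{k\log k}\,\log n$. Both estimates are tight up to $O(\log\log k)$, from $n=k^{1+\delta}$ until they approach $k$. For large $n$ both factors are $\Theta(k)$. Hence the factor $\log^{3/2}n$ in the vector contraction inequality of Foster and Rakhlin is necessary, and a class learnable from $O(1/\epsilon^2)$ samples can have $k$-fold maxima that require $\Omega(k^2/\epsilon^2)$. We also prove that the set system of hyperplanes and vertical prisms in $\R^d$ has VC-dimension $\Theta(d^3)$.
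\end{abstract}

\section{Introduction}

Let $F$ be a class of real-valued functions on a set $X$, and let $k\ge2$. For $\phi\colon\R^k\to\R$, put
$$\phi(F)=\{x\mapsto\phi(f_1(x),\dots,f_k(x)) : f_1,\dots,f_k\in F\}.$$
When $\phi$ is the maximum, we call this class the \emph{$k$-fold maximum} of $F$ and denote it by $F^{k\max}$. For indicator functions it is the $k$-fold union. Throughout, $\log x$ means $\max(1,\ln x)$.

\paragraph*{Learning theory.}
For set systems, the effect of this operation is known. The upper bound below is due to Blumer, Ehrenfeucht, Haussler and Warmuth. Eisenstat and Angluin~\cite{EA} matched it with an abstract example, and Csik\'os, Kupavskii and Mustafa matched it with half-spaces.

\begin{thmx}[\cite{BEHW,CKM}]\label{thm:A}
The $k$-fold union of a set system of VC-dimension $d$ has VC-dimension $O(dk\log k)$. For $d\ge4$, the $k$-fold union of half-spaces in $\R^d$ has VC-dimension $\Omega(dk\log k)$.
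\end{thmx}

For real-valued classes, the rate of uniform convergence is governed by the \emph{Rademacher complexity}
$$R_n(F)=\sup_{x_1,\dots,x_n\in X}\ \E\sup_{f\in F}\sum_{i=1}^n\xi_if(x_i),$$
where the $\xi_i$ are independent uniform signs. The question answered by Theorem~\ref{thm:A} thus becomes that of finding
$$\Lm(k,n)=\sup_F\frac{R_n(F^{k\max})}{R_n(F)}\qquad\text{and}\qquad
\Ll(k,n)=\sup_{F,\phi}\frac{R_n(\phi(F))}{R_n(F)}.$$
Here $0<R_n(F)<\infty$, and $\phi$ ranges over the functions that are $1$-Lipschitz for the $\ell_\infty$-norm. Clearly $1\le\Lm\le\Ll$. Bounds on these ratios are a standard tool in the analysis of clustering, multiclass prediction and adversarially robust learning; see~\cite{AK}. Two general bounds are known.

\begin{thmx}[Maurer~\cite{M}; Foster and Rakhlin~\cite{FR}]\label{thm:B}
We have $\Ll(k,n)\le\sqrt2\,k$. If $\phi$ is as above and the functions of $F$ and $\phi(F)$ are bounded by $B$ in absolute value, then for every $\delta>0$,
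$$R_n(\phi(F))=O_\delta\Big(\sqrt k\cdot R_n(F)\cdot\log^{3/2+\delta}\frac{Bn}{R_n(F)}\Big).$$
\end{thmx}

A set system of VC-dimension $d\le n$ has $R_n=\Theta(\sqrt{dn})$. So for set systems and $n\ge k\log k$, the worst ratio $R_n(F^{k\max})/R_n(F)$ is $\Theta(\sqrt{k\log k})$ by Theorem~\ref{thm:A}. We know of no larger lower bound on $\Lm$ or $\Ll$ in the literature.

Work on special classes suggests that the powers of $\log n$ come only from the proofs. Attias and Kontorovich obtained the factor $\sqrt{k\log k}\,\log^{3/2}n$ for maxima of bounded affine functions. For linear functions, Zhivotovskiy obtained $\sqrt{k\log k}\,\log(n/k)$, building on Appert and Catoni~\cite{AC}; see \cite[Corollary~5 and Theorem~6]{AK}. For the excess risk of $k$-means, $\log n$ has been removed altogether~\cite{CLS}, and the resulting rate $\sqrt{k\log k/n}$ is optimal in high dimension~\cite{KM}.

\paragraph*{Computational geometry.}
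Cuttings are built from one of two kinds of cells: simplices or vertical prisms. A \emph{vertical prism} in $\R^d$ is a set of the form
$$\{x : f_i(x_1,\dots,x_{i-1})<x_i<g_i(x_1,\dots,x_{i-1})\text{ for }i=1,\dots,d\},$$
with $f_i,g_i$ affine. Each kind gives a set system on hyperplanes, in which a cell defines the set of hyperplanes that meet it. Ezra, Har-Peled, Kaplan and Sharir~\cite{EHKS} bounded both VC-dimensions. For simplices, the order $d^2\log d$ was established in~\cite{CKM}. For prisms, a gap of a factor $d$ remained.

\begin{thmx}[Ezra et al.~\cite{EHKS}]\label{thm:C}
The VC-dimension of hyperplanes and vertical prisms in $\R^d$ is at least $1+d(d+1)/2$ and at most $O(d^3)$.
\end{thmx}

\section{Our Results}

\noindent\textbf{1.} Our main result is that the dependence on $n$ is real. The cost of a $k$-fold maximum grows with the sample size until it reaches Maurer's bound.

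\begin{theorem}[Section~\ref{sec:lower}]\label{thm:lower}
Fix $0<\delta<1/2$, and let $n\ge k^{1+\delta}$.
\begin{enumerate}
\item[(a)] If $\log n\le k^{1-\delta}$, then $\Lm(k,n)=\Omega_\delta\big(\sqrt{k\log k\log n}\big)$.\\
If $n\ge k^{4k}$, then $\Lm(k,n)=\Theta(k)$.
\item[(b)] If $\log^2n\le k^{1-\delta}$, then $\Ll(k,n)=\Omega_\delta\big(\sqrt{k\log k}\,\log n\big)$.\\
If $n\ge k^{5\sqrt k}$, then $\Ll(k,n)=\Theta(k)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 1.} For $n=k^2$, part (b) gives $\Omega(\sqrt k\log^{3/2}n)$. The functions used are bounded by $1$, so the exponent $3/2$ in Theorem~\ref{thm:B} cannot be lowered.

\medskip
The loss affects every learning algorithm, whether or not it relies on uniform convergence.

\begin{corollary}\label{cor:learn}
For every $k\ge9$ there is a finite class $F$ of $[0,1]$-valued functions with the following property. In agnostic learning under the absolute loss, $O(1/\epsilon^2)$ samples suffice for expected excess loss $\epsilon$ with respect to $F$, for all $0<\epsilon<1$. With respect to $F^{k\max}$, every algorithm, proper or not, needs $\Omega(k^2/\epsilon^2)$ samples for all small enough $\epsilon$. The implied constants are absolute.
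\end{corollary}

\noindent\textbf{2.} We improve the second bound of Theorem~\ref{thm:B}. This shows that every exponent in Theorem~\ref{thm:lower} is the right one, and that the maximum is cheaper than a general Lipschitz rule.

\begin{theorem}[Section~\ref{sec:upper}]\label{thm:upper}
For all $k\ge2$ and $n\ge1$,
$$\Lm(k,n)=O\big(\sqrt{k\log k\log n}\cdot\log\log k\big),\qquad
\Ll(k,n)=O\big(\sqrt{k\log k}\,\log n\cdot\log\log k\big).$$
\end{theorem}

\noindent\textbf{Remark 2.} Two gaps remain for $n\ge k^{1+\delta}$. We do not know whether the factor $\log\log k$ is needed; it enters only through Theorem~\ref{thm:RV} below. Also, between the two ranges in each part of Theorem~\ref{thm:lower}, we show only that the ratio is $k^{1-o(1)}$. This follows because each of our examples also works for all larger $n$.

\medskip
\noindent\textbf{3.} By a separate short argument, we close the gap in Theorem~\ref{thm:C}.

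\begin{theorem}[Section~\ref{sec:prisms}]\label{thm:prisms}
Vertical prisms in $\R^d$ shatter a set of $\lfloor d/4\rfloor^3$ hyperplanes. Hence the VC-dimension of this set system is $\Theta(d^3)$.
\end{theorem}

\noindent\textbf{Organization.} The next three sections prove the three theorems and can be read independently. Corollary~\ref{cor:learn} is proved at the end of Section~\ref{sec:lower}. We freely use standard inequalities from~\cite{BLM,V}: bounded differences, Gaussian concentration, Sudakov's minoration and Dudley's entropy bound.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

A function in our class is built in levels of geometrically decreasing height. At each level it may act on only a small part of the domain. That part is determined by an error-correcting encoding of what the function did earlier. A fixed sample can be concentrated on the parts belonging to only a few pasts, so a function that follows the random signs at one level soon loses sight of the sample. In contrast, $k$ functions together reach half of the domain at every level, whatever their pasts.

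The encoding resembles Schulman's tree codes~\cite{S}. The difference between fixed and adaptively chosen samples is analogous to that between Rademacher type and martingale type, which James's space~\cite{J} separates. The factor $\log k$ comes from the half-spaces of~\cite{CKM}.

\paragraph*{The construction.}
The parameters, to be chosen later, are:
\begin{itemize}
\item a number of levels $S\le k$, and lengths $d_1,\dots,d_S$ with $d_1\ge16\log k$ and $d_{s+1}\ge16d_s$;
\item integer delays $1=r_0<\dots<r_I$, and numbers $\alpha_0,\dots,\alpha_I\in(0,1]$;
\item integers $Q_i\ge2/\alpha_i$, for $0\le i\le I$, whose product $Q$ is at most $k$.
\end{itemize}
Put $\gamma_s=d_s^{-1/2}$, $\Sigma=\prod_i\mathbb Z_{Q_i}$ and $\kappa=\lfloor k/Q\rfloor$. Theorem~\ref{thm:A}, applied to half-spaces in $\R^4$, gives a set $Y$ of size $\Theta(\kappa\log\kappa)$ and a family $\G\subseteq2^Y$ of VC-dimension at most $5$ such that every subset of $Y$ is a union of $\kappa$ members of $\G$. In particular $\emptyset\in\G$. For $\kappa=1$ we take $|Y|=1$. Let
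$$N=Q|Y|,\qquad Z_s=[d_s]\times\Sigma\times Y,\qquad\text{so that}\quad\gamma_s^2|Z_s|=N.$$
The sets $\{u\}\times\{\sigma\}\times Y$ are the \emph{blocks} of $Z_s$; we denote them by $(u,\sigma)$.

A \emph{move} at level $s$ consists of a \emph{shift} $\tau\in\Sigma$ and sets $G_1,\dots,G_{d_s}\in\G$. A \emph{history} of length $s$ is a sequence of moves at levels $1,\dots,s$. Let $\Hi_s$ be the set of these histories; for $s\le0$ it contains only the empty history. We write $h|_s$ for the prefix of $h$ in $\Hi_s$.

For all $s$ and $i$, fix a code $c_{s,i}\colon\Hi_{s-r_i}\to\mathbb Z_{Q_i}^{d_s}$ in which the images of distinct histories agree in at most $\alpha_id_s$ positions. Such a code exists if
\begin{equation}\label{eq:GV}
|\Hi_{s-r_i}|\le(\alpha_iQ_i/e)^{\alpha_id_s}.
\end{equation}
Indeed, a random string agrees with a given one in more than $\alpha_id_s$ positions with probability at most $(e/(\alpha_iQ_i))^{\alpha_id_s}$, so the codewords can be chosen greedily.

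Let $h\in\Hi_S$ make the move $(\tau,G_1,\dots,G_{d_s})$ at level $s$. Its \emph{word} $w\in\Sigma^{d_s}$ and its set $A_s(h)\subseteq Z_s$ at that level are
$$w_u=\tau+\big(c_{s,i}(h|_{s-r_i})_u\big)_{i=0}^I,\qquad
A_s(h)=\{(u,w_u,y):u\in[d_s],\ y\in G_u\}.$$
Both depend only on $h|_s$. We define two classes, each with one function for every $h\in\Hi_S$.
\begin{itemize}
\item In $F_\sqcup$, the domain is the disjoint union of the $Z_s$, and the function equals $\gamma_s1_{A_s(h)}$ on $Z_s$.
\item In $F_\times$, the domain is $Z_1\times\dots\times Z_S$, and the function is $z\mapsto\sum_s\gamma_s1_{A_s(h)}(z_s)$.
\end{itemize}
A point of the first domain has a \emph{position} in exactly one $Z_s$. A point of the second has a position in every $Z_s$.

\begin{lemma}\label{lem:reach}
For any real weights $\omega$ on $Z_1\sqcup\dots\sqcup Z_S$, there are $h_1,\dots,h_k\in\Hi_S$ such that the union of all the sets $A_s(h_j)$ has weight at least $\frac12\sum_z\max(\omega(z),0)$.
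\end{lemma}

\begin{proof}
We choose the moves level by level. Suppose that the $k$ histories are fixed below level $s$, and pick their shifts at level $s$ independently and uniformly. Say that a history \emph{visits} the block $(u,\sigma)$ if its word has $w_u=\sigma$. The number of visitors of a block is binomial with mean $k/Q$, so it is at least $\kappa$ with probability at least $1/2$. Fix shifts for which the blocks with at least $\kappa$ visitors carry at least half of the positive weight of $Z_s$.

Each history has a separate set $G_u$ for each block it visits. In a block with at least $\kappa$ visitors, choose these sets so that their union is the set of points of positive weight. In the other blocks choose $\emptyset$.
\end{proof}

\begin{lemma}\label{lem:large}
If $n\ge S|Z_S|$, then $R_n(F_\sqcup^{k\max})=\Omega(\sqrt{SNn})$, and $R_n(\phi(F_\times))=\Omega(S\sqrt{Nn})$ for some $1$-Lipschitz $\phi$.
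\end{lemma}

\begin{proof}
Take a sample containing every $z\in Z_s$ at least $m_s=\lfloor n/(S|Z_s|)\rfloor$ times. Let $\omega(z)$ be $\gamma_s$ times the sum of the signs at $z$. Khintchine's inequality gives $\E\max(\omega(z),0)\ge\gamma_s\sqrt{m_s/8}$. By Lemma~\ref{lem:reach},
$$R_n(F_\sqcup^{k\max})\ge\tfrac12\sum_s\gamma_s|Z_s|\sqrt{m_s/8}=\Omega\big(S\sqrt{Nn/S}\big).$$

The values of $F_\times$ have the form $v=\sum_s\gamma_sb_s(v)$ with digits $b_s(v)\in\{0,1\}$. The digits are unique, since $\gamma_{s+1}\le\gamma_s/4$. On tuples of such values put
$$\phi(v_1,\dots,v_k)=\tfrac12\sum_s\gamma_s\max_jb_s(v_j).$$
Suppose that two tuples first differ in a digit at level $s$. Then their $\ell_\infty$-distance is at least $\frac23\gamma_s$, and their images differ by at most $\frac23\gamma_s$. So $\phi$ is $1$-Lipschitz, and it extends to a $1$-Lipschitz function on $\R^k$. Take a sample in which every $z\in Z_s$ is the position of at least $m_s=\lfloor n/|Z_s|\rfloor$ points. The computation above now gives $\Omega(S\sqrt{Nn})$.
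\end{proof}

The main step is to show that a single function cannot profit from many levels. Put $r_{-1}=0$ and $\alpha_{-1}=1$. For $r\ge1$, let $i(r)$ be the largest $i$ with $r_i<r$, and let
$$\rho(r)=\sqrt{\alpha_{i(r)}\log(1/\alpha_{i(r)})}.$$
In particular $\rho(1)=1$.

\begin{lemma}\label{lem:small}
For every $n$,
$$R_n(F_\sqcup)=O\Big(\sqrt n\,\Big(\sum_{r=1}^S\rho(r)^2\Big)^{1/2}\Big),\qquad
R_n(F_\times)=O\Big(\sqrt n\sum_{r=1}^S\rho(r)\Big).$$
If $I=0$ and $Q|\Hi_{s-1}|\le e^{\alpha_0d_s}$ for all $s$, then the same bounds hold with $\rho(r)=\sqrt{\alpha_{i(r)}}$.
\end{lemma}

\begin{proof}
Fix a sample of size $n$. Let $n_b$ and $n_s$ be the numbers of sample points with a position in the block $b$ and in $Z_s$, respectively. Let $X_s(h)$ be $\gamma_s$ times the sum of the signs of the points with a position in $A_s(h)$. For either class, we must bound $\E\max_h\sum_sX_s(h)$.

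\smallskip\noindent\emph{Few pasts lead to heavy words.}
For $w\in\Sigma^{d_s}$, let $e_w$ be the unit vector, indexed by the blocks of $Z_s$, that equals $\gamma_s$ on the blocks $(u,w_u)$ and $0$ elsewhere. Let $a=(\sqrt{n_b})_b$, so that $\|a\|_2^2=n_s$. Call $w$ \emph{$i$-heavy} if
$$\langle e_w,a\rangle>\sqrt{2\alpha_in_s}.$$
No word is $(-1)$-heavy. Suppose that $p\ge1$ words are $i$-heavy and pairwise agree in at most $\alpha_id_s$ positions. As in the Johnson bound,
$$2p^2\alpha_in_s<\Big\langle\sum_we_w,a\Big\rangle^2\le(p+p^2\alpha_i)\,n_s,$$
and so $p<1/\alpha_i$.

Whenever the level-$s$ word of a history $h$ is $i$-heavy, \emph{mark} the prefix $h|_{s-r_i}$. If two histories have the same shift at level $s$ and different prefixes in $\Hi_{s-r_i}$, then their level-$s$ words agree in at most $\alpha_id_s$ positions. Hence each triple $(s,i,\tau)$ marks fewer than $1/\alpha_i$ prefixes. In all, at most $SQ\sum_{i\ge0}1/\alpha_i\le SQ^2\le k^3$ prefixes are marked. The marking does not depend on the signs.

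Let $U_s$ be the maximum of $0$ and of the values of $X_s$ on the marked prefixes of length at least $s$. Then
\begin{equation}\label{eq:U}
\sum_s\E U_s\le\sum_s\gamma_s\sqrt{2n\ln(k^3+1)}=O(\sqrt n).
\end{equation}

\smallskip\noindent\emph{Words that are not heavy gain little.}
For a block $b=(u,\sigma)$, let $M_b\ge0$ be the maximum over $G\in\G$ of the sum of the signs with a position in $\{u\}\times\{\sigma\}\times G$. Since $\G$ has VC-dimension at most $5$, we have $\E M_b\le C_0\sqrt{n_b}$ for an absolute constant $C_0$. By bounded differences, $M_b-\E M_b$ is subgaussian with variance factor $n_b$. Within one level, the $M_b$ are independent.

Let $V_{s,i}$ be the maximum of $\gamma_s\sum_uM_{(u,w_u)}$ over the level-$s$ words $w$ of histories, excluding the $i$-heavy words. Put $V_{s,i}=0$ if no word is left. We claim that
\begin{equation}\label{eq:V}
\E V_{s,i}=O\big(\sqrt{\alpha_i\log(1/\alpha_i)\,n_s}\big).
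\end{equation}
Let $\lambda=\sqrt{2\ln(1/\alpha_i)}$ and $\zeta_b=\max\big(M_b-(C_0+\lambda)\sqrt{n_b},0\big)$. The subgaussian tail gives $\E\zeta_b^2\le2n_be^{-\lambda^2/2}=2\alpha_in_b$. Since each $e_w$ is a unit vector,
$$V_{s,i}\le(C_0+\lambda)\sqrt{2\alpha_in_s}+\Big(\sum_{b\subseteq Z_s}\zeta_b^2\Big)^{1/2},$$
and \eqref{eq:V} follows.

Under the additional hypothesis of the lemma, at most $e^{\alpha_0d_s}$ words occur at level $s$. For each of them, $\gamma_s\sum_u(M_{(u,w_u)}-\E M_{(u,w_u)})$ is subgaussian with variance factor $n_s/d_s$. The maximal inequality then gives $\E V_{s,0}\le(C_0+1)\sqrt{2\alpha_0n_s}$, which is \eqref{eq:V} without the logarithm.

\smallskip\noindent\emph{Summing over the levels.}
Given $h$, let $m$ be the length of its longest marked prefix, or $0$ if it has none. For $s\le m$ we have $X_s(h)\le U_s$. For $s>m$ and $i=i(s-m)$, we have $s-r_i>m$. So the level-$s$ word of $h$ is not $i$-heavy, and $X_s(h)\le V_{s,i}$.

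At most $s$ values of $i$ arise at level $s$, and $\E|V_{s,i}-\E V_{s,i}|\le\gamma_s\sqrt n$ by bounded differences. Therefore
$$\E\max_h\sum_sX_s(h)\le\sum_s\E U_s+\sum_ss\gamma_s\sqrt n+\max_{0\le m\le S}\sum_{s>m}\E V_{s,i(s-m)}.$$
By \eqref{eq:U} and \eqref{eq:V}, this is $O\big(\sqrt n+\max_m\sum_{s>m}\rho(s-m)\sqrt{n_s}\big)$. For $F_\times$ we have $n_s=n$. For $F_\sqcup$ we have $\sum_sn_s=n$, and we apply the Cauchy--Schwarz inequality.
\end{proof}

\paragraph*{Parameters for large $n$.}
The upper bound $O(k)$ is in Theorem~\ref{thm:B}. For the lower bound we may assume $k\ge9$. Take
$$I=0,\qquad Q=k,\qquad\alpha_0=9/k,\qquad d_s=k^{3s}.$$
Then $|Y|=1$, $|\G|=2$ and $N=k$. We have $\ln|\Hi_{s-1}|\le4k^{3(s-1)}$, so $Q|\Hi_{s-1}|\le e^{\alpha_0d_s}$. As $9/e>e$, condition \eqref{eq:GV} holds too. Lemma~\ref{lem:small} thus applies with $\rho(r)=3/\sqrt k$ for $r\ge2$.

With $S=k$ we get $R_n(F_\sqcup)=O(\sqrt n)$, and with $S=\lceil\sqrt k\rceil$ we get $R_n(F_\times)=O(\sqrt n)$. In both cases the lower bound in Lemma~\ref{lem:large} is $\Omega(k\sqrt n)$. It applies once $n\ge k^{3S+2}$, which follows from $n\ge k^{4k}$ and from $n\ge k^{5\sqrt k}$, respectively. This proves the second statements of (a) and (b).

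\paragraph*{Parameters for smaller $n$.}
Here we need $\Omega(\log n)$ levels, so the lengths may grow only by a constant factor per level. This is the reason for using several delays. We may assume that $k$ is large in terms of $\delta$, since otherwise $n$ is bounded as well. Take
$$I=\lceil\log_2\log_2k\rceil,\qquad r_i=2^i,\qquad\alpha_i=16^{-i}\ \ (0\le i<I),\qquad\alpha_I=k^{-1+\delta/2},$$
$$\beta_i=\delta2^{-i}/8,\qquad Q_i=\lceil ek^{\beta_i}/\alpha_i\rceil,\qquad d_s=\lceil\log k\rceil D^s,$$
with an integer $D\ge32$ to be fixed. Then $Q\le2^{O(I^2)}k^{1-\delta/4}\le k^{1-\delta/8}$, and so $N=\Theta_\delta(k\log k)$.

By the Sauer--Shelah lemma, $|\G|\le k^{O(1)}$. Hence $\ln|\Hi_s|\le C_1d_s\ln k$ for an absolute constant $C_1\ge1$, and \eqref{eq:GV} follows from
$$D^{2^i}\alpha_i\beta_i\ge C_1.$$
This holds with $D=\lceil32C_1/\delta\rceil$. For $i<I$, use $2^i\ge i+1$. For $i=I$, use that both $\alpha_I$ and $2^{-I}$ are at least $2^{-2^I}$.

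Since $n/k\ge n^{\delta/2}$, we have $S|Z_S|\le n$ for $S=\lfloor c\log n\rfloor$ and a small enough $c=c(\delta)\in(0,1]$. Next,
$$\sum_{r\le r_I}\rho(r)=1+\sum_{0\le i<I}2^i\cdot O\big(4^{-i}\sqrt{i+1}\big)=O(1),
\qquad\rho(r)^2\le k^{-1+\delta/2}\log k\quad(r>r_I).$$
So Lemma~\ref{lem:small} gives $R_n(F_\sqcup)=O_\delta(\sqrt n)$ if $S\le k^{1-\delta}$, and $R_n(F_\times)=O_\delta(\sqrt n)$ if $S^2\le k^{1-\delta}$. Lemma~\ref{lem:large} now yields the first statements of (a) and (b).\qed

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Take $F=F_\sqcup$, with the parameters for large $n$ and $S=k$. Since $R_n(F)=O(\sqrt n)$ for all $n$, symmetrization and contraction show that empirical risk minimization has expected excess loss $O(1/\sqrt n)$.

For the lower bound we use Assouad's method. Let $n\ge k^{4k}$. For $z\in Z_s$ put
$$\gamma_z=\gamma_s,\qquad\mu_z=\frac1{S|Z_s|},\qquad\eta_z=\frac1{5\sqrt{n\mu_z}}\le\frac15,$$
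and choose independent uniform signs $\sigma_z$. An example is the point $z$ with probability $\mu_z$. Its label is $\gamma_z$ with probability $(1+\sigma_z\eta_z)/2$, and $0$ otherwise.

We may clip any predictor $f$ so that $0\le f(z)\le\gamma_z$. Its loss is then a constant minus the gain $\sum_z\mu_z\eta_z\sigma_zf(z)$. Let
$$\Gamma=\sum_z\mu_z\eta_z\gamma_z=\tfrac15\sqrt{SN/n}=\frac k{5\sqrt n}.$$
By Lemma~\ref{lem:reach}, the best function in $F^{k\max}$ has expected gain at least $\Gamma/4$.

The laws of the sample before and after flipping $\sigma_z$ have relative entropy at most $3n\mu_z\eta_z^2=3/25$. By Pinsker's inequality, their total variation distance is at most $1/4$. So the output $\hat f$ of any learner satisfies $\E\,\sigma_z\hat f(z)\le\gamma_z/8$, and its expected gain is at most $\Gamma/8$. Its expected excess loss is therefore at least $k/(40\sqrt n)$ for some choice of signs. Fewer than $k^{4k}$ samples cannot do better than $k^{4k}$ samples, so the claim holds for all small enough $\epsilon$.
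\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Scale $F$ so that $R_n(F)=\sqrt n$. Fix $x_1,\dots,x_n$, and let $T\subseteq\R^n$ be the set of vectors $(f(x_1),\dots,f(x_n))$ with $f\in F$. There are finitely many sign vectors, so we may assume that $T$ is finite. Write $L(x)=\log x\,(\log\log x)^2$ and $L=L(k)$.

A set $J$ of coordinates is \emph{$\gamma$-shattered} by $T$ if there is $r\in\R^J$ such that for each $\sigma\in\{\pm1\}^J$, some $t\in T$ has $\sigma_i(t(i)-r(i))\ge\gamma$ for all $i\in J$. The largest size of such a set is $\fat_\gamma(T)$. We use the following theorem, in which $c$ and $C$ are absolute constants.

\begin{thmx}[Rudelson and Vershynin {\cite[Theorem~4.4]{RV}}]\label{thm:RV}
Let $P\subseteq[-B,B]^m$ consist of at least two vectors at pairwise $\ell_\infty$-distance at least $\gamma$, where $\gamma<B/2$. Let $0<\theta<1$ and $v=\fat_{c\theta\gamma}(P)$. Then
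$$\ln|P|\le Cv\log\frac{Bm}{v\gamma}\,\log^\theta\frac{2m}v.$$
\end{thmx}

\begin{lemma}\label{lem:weights}
For all $a\in\R^n$, we have $\E\sup_{t\in T}\sum_i\xi_ia_it(i)\le3\|a\|_2$. The same holds with standard Gaussians in place of the $\xi_i$.
\end{lemma}

\begin{proof}
This is the usual repetition argument. Let $\|a\|_2=1$, and repeat $x_i$ exactly $\lceil na_i^2\rceil$ times. The new sample has at most $2n$ points, so its Rademacher average is at most $R_{2n}(F)\le2\sqrt n$. The sum of the signs on the copies of $x_i$ is symmetric, and its expected absolute value is at least $|a_i|\sqrt{n/2}$. The expectation in the lemma is convex in $a$ and nondecreasing in each $|a_i|$. So Jensen's inequality bounds it by $2\sqrt n/\sqrt{n/2}\le3$. For Gaussians, condition on their absolute values.
\end{proof}

Lemma~\ref{lem:weights} has three consequences. The $\ell_\infty$-diameter of $T$ is at most $6$. We have $\fat_\gamma(T)\le9/\gamma^2$. Finally, by Sudakov's minoration, $T$ is covered by $\exp(O(1/\gamma^2))$ Euclidean balls of radius $\gamma\sqrt n$.

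\begin{lemma}\label{lem:approx}
For every $\gamma>0$ there is a map $t\mapsto t^\gamma$ on $T$, with at most $\exp(O(L/\gamma^2))$ values, such that for all $t\in T$,
$$\sum_{i:\,|t(i)-t^\gamma(i)|>\gamma}|t(i)-t^\gamma(i)|^2\le\frac{n\gamma^2}{k^2}.$$
\end{lemma}

\begin{proof}
Let $\eta\le1/4$. We first partition $T$ into $\exp(O(L(1/\eta)/\gamma^2))$ classes, so that two members of a class differ by more than $\gamma$ in at most $4\eta n$ coordinates.

Start with the cover by balls of radius $\gamma\sqrt n$. Within one ball, subtract its center and clip all coordinates to $[-B,B]$, where $B=\gamma/\sqrt\eta$. Clipping changes at most $\eta n$ coordinates of each vector and does not increase $\fat$. Let $P$ be a maximal set of clipped vectors, any two of which differ by more than $\gamma/2$ in more than $\eta n$ coordinates. Every clipped vector is within $\gamma/2$ of some member of $P$ outside $\eta n$ coordinates. Grouping the vectors by this member gives classes of the required kind.

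It remains to bound $|P|$, and we may assume $|P|\ge2$. With positive probability, $\lceil2\eta^{-1}\ln|P|\rceil$ random coordinates separate every pair in $P$ by more than $\gamma/2$. Apply Theorem~\ref{thm:RV} on these coordinates, with $\theta=1/(2\log\log(1/\eta))$. The ratio $y=\ln|P|/v$ then satisfies $y=O(\log^{1+\theta}(y/\eta^2))$. Hence $y=O(\log^{1+\theta}(1/\eta))=O(\log(1/\eta))$. As $v=O(1/(\theta\gamma)^2)$, the partition has the claimed size.

Now take the common refinement of these partitions for the scales $2^b\gamma$ and the fractions $\eta_b=16^{-b}/(64k^2)$, where $b=0,1,\dots$. The logarithm of its size is $O\big(\sum_bL(1/\eta_b)4^{-b}/\gamma^2\big)=O(L/\gamma^2)$. Let $t^\gamma$ be a fixed representative of the class of $t$. The sum in the lemma is at most $\sum_b4\eta_bn\cdot4^{b+1}\gamma^2\le n\gamma^2/k^2$.
\end{proof}

\paragraph*{Lipschitz rules.}
The vectors $\phi(t_1,\dots,t_k)$ and $\phi(t_1^\gamma,\dots,t_k^\gamma)$ are at squared Euclidean distance at most $n\gamma^2+n\gamma^2/k$. The second takes at most $\exp(O(kL/\gamma^2))$ values. Dudley's bound, truncated at $\gamma=n^{-1/2}$, gives
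$$R_n(\phi(F))=O\Big(\sqrt n+\sqrt n\int_{n^{-1/2}}^6\frac{\sqrt{kL}}\gamma\,d\gamma\Big)=O\big(\sqrt{nkL}\,\log n\big).$$

\paragraph*{Maxima.}
Here we save a factor $\sqrt{\log n}$. At each sample point we follow one of the $k$ functions, the leader, as the precision increases. We order the functions so that expensive changes of leader are rare. By Theorem~\ref{thm:B} we may assume $\log n\le k$.

Put $\theta_j=(j/k)^{1/4}$, so that $\sum_j\theta_j^{-2}\le2k$. Given $t_1,\dots,t_k\in T$, call $j$ a \emph{record} at $i$ if $t_j(i)>t_{j'}(i)$ for all $j'<j$. After a random reordering of the tuple, $j$ is a record at $i$ with probability at most $1/j$, and $\sum_j\theta_j^2/j\le2$. The maximum does not depend on the order. So it suffices to consider tuples with
\begin{equation}\label{eq:records}
\sum_{i=1}^n\ \sum_{j\text{ record at }i}\theta_j^2\le2n.
\end{equation}

\smallskip\noindent\emph{Leaders.}
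Let $\gamma_s=8\cdot4^{-s}$, and let $S=O(\log n)$ be the least $s$ with $\gamma_s\le n^{-1/2}$. At step $s\ge1$, use the estimates $\hat t_j=t_j^{\gamma_s\theta_j}$ from Lemma~\ref{lem:approx}. The tuple of estimates takes at most $\exp(O(kL/\gamma_s^2))$ values. Say that $j$ \emph{passes} at $i$ if
$$\hat t_{j'}(i)-\hat t_j(i)\le4\gamma_s\theta_{j'}\qquad\text{for all }j'>j.$$
The \emph{leader} $j_s(i)$ is the least index that passes. This is a version of Lepski's rule~\cite{L}. The leader's estimate exceeds all earlier estimates, since otherwise the earlier index with the largest estimate would pass as well.

Let $e_s(i)$ be the largest of the errors $|\hat t_j(i)-t_j(i)|$ that exceed their tolerance $\gamma_s\theta_j$. If there is none, put $e_s(i)=0$ and call step $s$ \emph{good} for $i$. By Lemma~\ref{lem:approx}, step $s$ is good for all but $n/k$ points, and $\sum_ie_s(i)^2\le n\gamma_s^2/k$. No estimate exceeds the leader's by more than $4\gamma_s$, so
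\begin{equation}\label{eq:regret}
0\le\max_jt_j(i)-t_{j_s(i)}(i)\le6\gamma_s+2e_s(i).
\end{equation}
Put $j_0(i)=1$ and $e_0(i)=0$, and regard step $0$ as good for no point. Then \eqref{eq:regret} holds for $s=0$ too, by the bound on the diameter.

\smallskip\noindent\emph{Changes of leader.}
Fix $i$ and omit it from the notation. Let $D_j$ be the maximum of $0$ and the ratios $(t_{j'}-t_j)/\theta_{j'}$ for $j'>j$. At a good step $s$, the index $j$ passes if $D_j\le2\gamma_s$ and fails if $D_j>6\gamma_s$. Since $6\gamma_{s+1}<2\gamma_s$, an index that fails at a good step fails at all later good steps. So the leaders at good steps are nondecreasing. They never exceed the last record, for which $D_j=0$.

Let $r<r'$ be consecutive records, and let $r<j<r'$. Then $t_j\le t_r$, and all positive ratios in $D_r$ come from indices $j'\ge r'$. Hence $D_j\ge D_r$. If the leader at a good step $s$ lies strictly between $r$ and $r'$, then $r$ fails, so $D_r>2\gamma_s$. All indices between $r$ and $r'$ then fail at all later good steps. Thus at most one of them is ever a leader at a good step, and we charge it to $r'$. We obtain
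\begin{equation}\label{eq:leaders}
\sum_{j\text{ leader at some good step}}\theta_j^2\le2\sum_{j\text{ record}}\theta_j^2.
\end{equation}

Let $\Delta_s(i)=t_{j_s(i)}(i)-t_{j_{s-1}(i)}(i)$. Suppose that steps $s-1$ and $s$ are both good for $i$ and that the leader changes, so $j_s>j_{s-1}$. Then
\begin{equation}\label{eq:jump}
-2\gamma_s\theta_{j_s}\le\Delta_s(i)\le24\gamma_s\theta_{j_s}.
\end{equation}
The first inequality holds because the new leader has the larger estimate at step $s$. The second holds because the old leader passed at step $s-1$.

Define a cost $\omega_s(i)$ as follows. If both steps are good for $i$, it is $\theta_{j_s(i)}^2$ when the leader changes and $0$ when it does not. Otherwise it is $1+(e_s(i)^2+e_{s-1}(i)^2)/\gamma_s^2$. Let $B_s=\sum_i\omega_s(i)$. By \eqref{eq:records}, \eqref{eq:leaders} and $S=O(k)$,
\begin{equation}\label{eq:budget}
\sum_{s=1}^SB_s\le5n+O(nS/k)=O(n).
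\end{equation}
By \eqref{eq:regret} and \eqref{eq:jump}, we also have $\|\Delta_s\|_2=O(\gamma_s\sqrt{B_s})$.

\smallskip\noindent\emph{Chaining.}
Let $g$ be a standard Gaussian vector in $\R^n$. Let $W_s$ be the maximum of $0$ and of $\langle g,\Delta_s\rangle/\sqrt{B_s}$ over all tuples with $\Delta_s\ne0$. We claim that $\E W_s^2=O(kL)$.

Fix the two maps $j_{s-1}$ and $j_s$, and put $a_j(i)=1_{\{j_s(i)=j\}}-1_{\{j_{s-1}(i)=j\}}$. For every tuple with these leaders, $\Delta_s$ lies in
$$K=\Big\{\sum_ja_jt_j:t_1,\dots,t_k\in T\Big\},$$
where products are taken coordinatewise. We have $0\in K$, because $\sum_ja_j=0$. Lemma~\ref{lem:weights} gives $\E\max_{v\in K}\langle g,v\rangle\le3\sum_j\|a_j\|_2$. For each of these tuples $\sum_j\theta_j^2\|a_j\|_2^2\le2B_s$, and so $\sum_j\|a_j\|_2\le2\sqrt{kB_s}$ by the Cauchy--Schwarz inequality.

It follows that the maximum defining $W_s$, restricted to these tuples, has expectation at most $6\sqrt k$. It is also an $O(\gamma_s)$-Lipschitz function of $g$. There are $\exp(O(kL/\gamma_s^2))$ pairs of maps, so Gaussian concentration and the union bound prove the claim.

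Finally, $\max_jt_j=t_1+\sum_{s=1}^S\Delta_s+u$, where $\|u\|_2\le8\gamma_S\sqrt n\le8$ by \eqref{eq:regret}. By \eqref{eq:budget},
$$\sum_s\langle g,\Delta_s\rangle\le\sum_s\sqrt{B_s}\,W_s\le O(\sqrt n)\Big(\sum_sW_s^2\Big)^{1/2}.$$
Therefore
$$\E\max_{t_1,\dots,t_k}\big\langle g,\max_jt_j\big\rangle\le11\sqrt n+O\big(\sqrt{nSkL}\big)=O\big(\sqrt{nkL\log n}\big).$$
A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average, and the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:prisms}}\label{sec:prisms}

We store $m=\lfloor d/4\rfloor$ bits in each of $m^2$ coefficients of a prism, and let each hyperplane read one bit. This follows the bit-extraction method of Bartlett, Maiorov and Meir~\cite{BMM}. The bits are read through a deformed cube of the kind introduced by Goldfarb~\cite{G}. Kalmanovich and Kontorovich~\cite{KK} recently used deformed products to determine the VC-dimension of polytopes with a bounded number of vertices.

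Taking products with intervals, we may assume $d=4m$. Let $C\subseteq\R^m$ be defined by
$$|y_1|\le1,\qquad|y_i|\le1-y_{i-1}/3\quad(2\le i\le m).$$
By induction $|y_i|\le3/2$ on $C$, so all right-hand sides are positive. Put $w(y)=y_m+2>0$ and $\ell(y)=\sum_{i<m}6^{i-m}y_i$.

\begin{lemma}\label{lem:cube}
For every $\sigma\in\{\pm1\}^m$ there is a real number $p_\sigma$ such that $p_\sigma w+\ell$ has a unique maximizer $y^\sigma$ on $C$, and $\sigma_iy^\sigma_i>0$ for all $i$.
\end{lemma}

\begin{proof}
Let $t_1=\sigma_1/2$ and $t_i=\sigma_i(1-t_{i-1})/2$. Then $0<\sigma_it_i<1$ and $t_{i-1}=1-2|t_i|$. Take $p_\sigma=t_m$, and maximize over $y_m,y_{m-1},\dots,y_1$ in turn. Suppose that $y_i$ has coefficient $6^{i-m}t_i$ when its turn comes, as is the case for $i=m$. Its unique best value is then $\sigma_i(1-y_{i-1}/3)$, where $y_0=0$. After this substitution, the coefficient of $y_{i-1}$ is $6^{i-1-m}-6^{i-m}|t_i|/3=6^{i-1-m}t_{i-1}$.
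\end{proof}

Let $q_\sigma=-\max_C(p_\sigma w+\ell)$. A unique maximizing vertex remains optimal under small changes of the objective. So there is $\eta>0$ such that
\begin{equation}\label{eq:bit}
\max_{y\in C}\big(p_\sigma w(y)+q_\sigma+\ell(y)+\eta y_j\big)=\eta y^\sigma_j\qquad\text{for all }\sigma\text{ and }j.
\end{equation}
Fix $K$ larger than every $|p_\sigma|$ and $|q_\sigma|$. Write points of $\R^d$ as $(y,u,v,z)$ with $y,u,v,z\in\R^m$. For $a,b,j\in[m]$, let the hyperplane $H_{a,b,j}$ be the zero set of
$$\psi_{a,b,j}=z_a+K\big(u_b+v_b-w(y)-1\big)-K\sum_{b'\ne b}(u_{b'}+v_{b'})+\ell(y)+\eta y_j.$$

Take any subset of these $m^3$ hyperplanes. Define $\sigma(a,b)\in\{\pm1\}^m$ by setting $\sigma(a,b)_j=1$ exactly when $H_{a,b,j}$ is in the subset. Let $\Pi$ be the polytope given by
$$y\in C,\qquad0\le u_b\le w(y),\qquad0\le v_b\le1,\qquad
-1\le z_a-\sum_{b'=1}^m\big(p_{\sigma(a,b')}u_{b'}+q_{\sigma(a,b')}v_{b'}\big)\le0$$
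for all $a,b\in[m]$. Its interior is a nonempty vertical prism.

To maximize $\psi_{a,b,j}$ over $\Pi$, first give $z_a$ its largest value. By the choice of $K$, the coefficients of $u_b$ and $v_b$ are then positive, and those of all other $u_{b'}$ and $v_{b'}$ are negative. So we set $u_b=w(y)$ and $v_b=1$, and set the others to $0$. What remains is the left side of \eqref{eq:bit} with $\sigma=\sigma(a,b)$. Thus the maximum is nonzero and has the sign $\sigma(a,b)_j$.

The origin lies in $\Pi$, and $\psi_{a,b,j}(0)=-3K<0$. Hence $H_{a,b,j}$ meets the interior of $\Pi$ exactly when it belongs to the chosen subset. The $m^3$ hyperplanes are therefore shattered, and Theorem~\ref{thm:C} gives the matching upper bound.\qed

\end{document}
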